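# Optimal Adaptive Regret in Polylogarithmic Time via Likelihood-Ratio Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction against a comparator that changes at unknown times, for losses that admit logarithmic regret. The optimal price of a stationary segment is of order $\log T$. Known algorithms that pay this price on every sequence run $T^{\Omega(1)}$ learners in parallel, and the guarantees for polylogarithmically many learners are almost $\log^2T$. We remove this trade-off with an algorithm, `GLR-Pool`, that merges learners and restarts them inside the acceptance region of a generalized likelihood ratio (GLR) test. For exp-concave losses in dimension $d$, its regret is $O(d\log T)$ on every interval with $O(\log^{1+\varepsilon}T)$ learners, for any fixed $\varepsilon>0$. For strongly convex losses, its regret is $O(\log T)$ with $O(\log T)$ learners. For piecewise-stationary source coding, it uses polylogarithmic time and memory per symbol, and a lower bound shows that it is minimax optimal up to an additive constant for each fixed number of segments.

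## 1 Introduction

In several basic prediction problems, regret grows only logarithmically with the horizon $T$. The Krichevsky–Trofimov (KT) estimator [14] codes any sequence over $q$ letters within $\frac{q-1}{2}\log T+O(1)$ nats of the best memoryless source. The online Newton step has regret $O(d\log T)$ for exp-concave losses, and gradient descent has regret $O(\log T)$ for strongly convex losses [11].

These guarantees refer to one fixed parameter. They say little about data with several regimes, such as a file that joins different kinds of content. The usual remedy is to require small regret on every interval, called *adaptive regret* [12]. This controls the regret against every piecewise-constant comparator.

Existing methods are of two kinds. *Weighting methods* start a learner in every round and mix the predictions. They attain the optimal regret, but need order $T$ learners [12, 16, 19]. Their efficient versions delete learners on a fixed schedule, so that one segment is served by many learners, each of which starts from scratch [12, 18, 20]. The best trade-off we know of is due to György, Linder and Lugosi [10] and Zhang et al. [22]. With $O(b\log_bT)$ learners, the regret is multiplied by $O(\log_bT)$. Polylogarithmic time therefore gives $\log^2T/\log\log T$, and the optimal order costs $T^{\Omega(1)}$ time per round.

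*Detection methods* restart when a statistical test signals a change [4, 5, 9, 15]. They can be very cheap. Shamir and Costello [15] asymptotically attain Merhav's lower bound [17] with fixed complexity per symbol, for stochastic sources that satisfy regularity conditions. Such guarantees do not cover arbitrary sequences. To our knowledge, it has remained open whether optimal regret on every sequence is possible in polylogarithmic time per round.

Our starting point is `GLR-CUCB`, the semi-bandit algorithm of Zhou, Wang, Varshney and Lim [23]. It applies the GLR test of [4] to each base arm. It treats the data as one segment while the statistics stay below a threshold of order $\log T$, and otherwise restarts its stationary learner.

Two features of this design survive without any stochastic assumption. First, the statistic equals the loss saved by cutting a window in two. A large value therefore pays for a restart from scratch, while a small value locates the comparator well enough for a cheap warm restart. Second, each base arm is tested on its own samples, so the age of a window is measured by the information in it. This is needed when different directions are observed at different rates.

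Our contributions are as follows.

- For exp-concave losses, we obtain adaptive regret $O(d\log T)$ with $O(\log^{1+\varepsilon}T)$ learners.
- For strongly convex losses, we obtain dimension-free adaptive regret $O(\log T)$ with at most $2\log_2T+2$ learners.
- For coding with $k$ free parameters and $N$ segments, we obtain regret $(Nk/2+N-1)\log T+O(Nk)$ on every sequence, in polylogarithmic time and without knowing $N$.
- We give a lower bound that matches the first two results in order, and the third up to an additive term independent of $T$.

We borrow the Newton update from [11], quadratic surrogate losses from [8], and weight sharing from [13]. The bookkeeping adapts merge-and-reduce [3] and sliding-window histograms [6, 7]. Merging similar change-point hypotheses was used as a heuristic in [21].

Section 2 formulates the problem and Section 3 describes the algorithm. Sections 4 and 5 give the upper and lower bounds. Full proofs are in the appendices.

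## 2 Problem Formulation and Background

### 2.1 Prediction Against Piecewise-Constant Comparators

Let $T\ge3$. In round $t$ the player chooses $x_t\in\mathcal U$ and suffers the loss $f_t(x_t)$. The losses may depend on the player's past choices. Logarithms are natural unless a base is shown, and arithmetic on real numbers has unit cost. We consider three alternative settings.

**Assumption 2.1 (Exp-concave losses).** The set $\mathcal U\subset\mathbb R^d$ is compact and convex, with diameter $D>0$. Each $f_t$ is differentiable, $\|\nabla f_t\|\le G$ on $\mathcal U$, and $e^{-\alpha f_t}$ is concave.

**Assumption 2.2 (Strongly convex losses).** The same holds with $\lambda$-strong convexity in place of exp-concavity.

**Assumption 2.3 (Coding).** An element $u\in\mathcal U$ consists of $K$ distributions $u_1,\dots,u_K$ on $q\ge2$ letters. A context $c_t\in[K]$ is revealed before the prediction, a letter $y_t$ is revealed after it, and $f_t(u)=-\log u_{c_t}(y_t)$. We write $k=K(q-1)$.

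Contexts may depend on past letters, so Assumption 2.3 includes memoryless, Markov and finite-state sources.

**Definition 2.4 (Interval regret).** For an interval $I\subseteq[T]$,
$$\mathcal R(I)=\sum_{t\in I}f_t(x_t)-\min_{u\in\mathcal U}\sum_{t\in I}f_t(u).$$
The regret against the best comparator with segments $I_1,\dots,I_N$ is $\sum_i\mathcal R(I_i)$.

We use two known results.

**Lemma 2.5 (Lemma 3 in [11]).** Under Assumption 2.1, let $\gamma=\frac14\min\{\alpha,1/(4GD)\}$. For $x,u\in\mathcal U$,
$$f_t(u)\ge f_t(x)+\langle\nabla f_t(x),u-x\rangle+\gamma\langle\nabla f_t(x),u-x\rangle^2 .$$

**Lemma 2.6 ([14]; see also [2]).** The KT estimator is the Bayes mixture under the Dirichlet$(\frac12,\dots,\frac12)$ prior. On any $n\ge1$ letters, its loss exceeds that of any fixed distribution by at most $\frac{q-1}2\log n+\log q$.

### 2.2 The GLR Statistic for Individual Sequences

We first define a one-round regret $r_t(u)$. Under Assumption 2.3, let $r_t(u)=f_t(x_t)-f_t(u)$.

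In the other two settings we use a quadratic surrogate. Under Assumption 2.1, take $\gamma$ from Lemma 2.5. Under Assumption 2.2, take $\gamma=\lambda/(32G^2)$. Strong convexity implies $\lambda D\le2G$, so $\gamma GD\le1/16$ in both cases.

From now on, multiply all coordinates by $\gamma G$. Then $\mathcal U$ has diameter at most $1/16$, and $g_t=\gamma\nabla f_t(x_t)$ has norm at most $1$. With $\|v\|_M^2=v^\top Mv$, put
$$r_t(u)=\langle g_t,x_t-u\rangle-\|x_t-u\|_{M_t}^2,\qquad
M_t=\begin{cases}g_tg_t^\top+\mathrm{Id}/T&\text{under Assumption 2.1,}\\ \mathrm{Id}&\text{under Assumption 2.2.}\end{cases}$$
In both cases $g_tg_t^\top\preceq M_t$ and $\mathrm{Id}/T\preceq M_t\preceq2\,\mathrm{Id}$.

For an interval $J$, let $R_J=\sum_{t\in J}r_t$, and let $\hat u_J$ maximize $R_J$ over $\mathcal U$. Lemma 2.5 and strong convexity give
$$\gamma\mathcal R(I)\le R_I(\hat u_I)+1,\tag{1}$$
and the term $1$ can be dropped under Assumption 2.2.

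**Definition 2.7.** The likelihood-ratio statistic of $u$ on $J$ is $\Lambda_J(u)=R_J(\hat u_J)-R_J(u)$.

For binary letters and one context, the statistic in Eq. (1) of [23] is the maximum of $\Lambda_{J_1}(\hat u_J)+\Lambda_{J_2}(\hat u_J)$ over the splits of $J$ into two intervals. For the quadratic surrogates, let $V_J=\sum_{t\in J}M_t$. First-order optimality of $\hat u_J$ gives
$$\Lambda_J(u)\ge\|u-\hat u_J\|^2_{V_J}.\tag{2}$$
Thus the comparators accepted by the test lie in an ellipsoid around $\hat u_J$.

## 3 The `GLR-Pool` Algorithm

The algorithm keeps a pool of learners. Each has a *start* $s$, a *weight* $w$ and an integer *rank*. After round $t$, its *window* is $[s,t]$. Its *class* is a function of the window, specified below.

**Algorithm 1: `GLR-Pool` with group size $b\ge2$.** For $t=1,\dots,T$:

1. Add a new learner with start $t$ and rank $0$.
2. Play the weighted average $x_t$ of the learners' predictions.
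3. Update every learner and its weight.
4. Recompute the classes. Under Assumption 2.1, reset a learner's rank to $0$ if its class has changed.
5. While some $b$ learners have the same class and rank, replace them by one *successor*. It takes their latest start, the sum of their weights, and the next rank. Restart it on its window.

**Learners for convex losses.** A learner holds a prediction $z\in\mathcal U$ and a matrix $A\succ0$. It is born with $w=1$ and an arbitrary $z$. Step 3 performs, in this order,
$$w\leftarrow we^{r_t(z)},\qquad z\leftarrow\arg\max_{u\in\mathcal U}\{r_t(u)-\|u-z\|_A^2\},\qquad A\leftarrow A+M_t .$$
A restart on the window $J$ sets
$$z=\hat u_J,\qquad A=\rho V_J,\tag{3}$$
where $\rho\in(0,1)$. To compute $\hat u_J$, it suffices to store $V_J$ and $\sum_{t\in J}(2M_tx_t-g_t)$.

Under Assumption 2.1, a learner is born with $A=\mathrm{Id}/T$. Its class is $\lfloor\log_ba(J)\rfloor$, where
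$$a(J)=T\det(V_J)^{1/d}\in[1,2T^2].$$

Under Assumption 2.2, all directions age at the same rate, so we replace steps 4 and 5 by a fixed schedule. A *block* is an interval $((j-1)2^i,j2^i]$. The learner born in round $t$ has $A=\mathrm{Id}$ and is assigned to the block $\{t\}$. When a block $J$ ends in round $t$, its learners are merged, their weights are added, and (3) is applied to $J$ with $\rho=1/4$. The successor is assigned to a block that begins at $t+1$. This block has length $2|J|$ if $2|J|$ divides $t$, and length $|J|$ otherwise.

**Learners for coding.** A learner stores the counts $n_{c,y}(J)$ of its window, with totals $n_c(J)$. It predicts $z_c(y)=(n_{c,y}+\frac12)/(n_c+\frac q2)$. Step 3 multiplies its weight by $e^{r_t(z)}$ and updates its counts. The first learner is born with weight $T$, and the others with weight $1$.

We take $b=2$ and never reset ranks. A restart keeps the counts of the successor's window. For a parameter $\eta\in(0,1]$, the class is
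$$\Big\lfloor\frac4{\eta^2}\sum_{c,y}\log\big(1+n_{c,y}(J)\big)\Big\rfloor .$$

*Remark 3.1.* The algorithm never has to raise an alarm, because it prepares for both outcomes of the test. The successor serves the comparators that the test accepts. The learner born in the next round serves those that it rejects.

## 4 Regret Upper Bound

The algorithm is deterministic, and the following bounds hold on every sequence.

**Theorem 4.1.** Under Assumption 2.1, let
$$L=1+\lfloor\log_b(2T^2)\rfloor,\qquad \bar r=10+\lceil2\log_bL\rceil,\qquad m=L\bar r,\qquad\rho=\frac1{6m}.$$
Then `GLR-Pool` keeps at most $bL(\bar r+1)$ learners, and every interval $I$ satisfies
$$\mathcal R(I)\le\frac d\gamma\Big(\underbrace{12\log T}_{(a)}+\underbrace{2m\log(12bm)}_{(b)}\Big).$$

Term (a) is the cost of one start from scratch. Term (b) is the cost of at most $m$ warm restarts. For polylogarithmic $b$, each contributes only $O(\log\log T)$.

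**Corollary 4.2.** Fix $\varepsilon\in(0,1]$ and take $b=\lceil(\log T)^\varepsilon\rceil$. Then the pool has $O(\log^{1+\varepsilon}T)$ learners, and
$$\max_I\mathcal R(I)=O\big((\alpha^{-1}+GD)\,d\log T\big).$$
The implied constants depend only on $\varepsilon$.

**Theorem 4.3.** Under Assumption 2.2, `GLR-Pool` keeps at most $2\log_2T+2$ learners, and every interval satisfies $\mathcal R(I)\le416\,(G^2/\lambda)\log T$.

**Theorem 4.4.** Under Assumption 2.3, let $\bar B=(\frac k2+1)\log T+K\log q+\log2$. For $\xi\in(0,1]$, take $\eta=\xi/(60\log_2T)$. Then `GLR-Pool` keeps $O(Kq\,\xi^{-2}\log^4T)$ learners, and every interval satisfies
$$\mathcal R(I)\le\frac k2\log|I|+\mathbb I\{1\notin I\}\log T+K\log q+\log2+\xi\bar B .$$
In particular, $\xi=1/\bar B$ gives $O((Kq)^3\log^6T)$ learners. With this choice, every partition of $[T]$ into any number $N$ of intervals satisfies
$$\sum_{i=1}^N\mathcal R(I_i)\le\frac k2\sum_{i=1}^N\log|I_i|+(N-1)\log T+N(K\log q+2).\tag{4}$$

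*Remark 4.1.* The convex versions query one gradient per round. An update or restart costs $O(d^3)$ operations and one projection in a matrix norm under Assumption 2.1. It costs $O(d)$ operations and one Euclidean projection under Assumption 2.2. A coding learner needs $O(q)$ operations per letter and $O(Kq)$ memory.

*Remark 4.2.* If the horizon is unknown, run the algorithm afresh on epochs of lengths $3^{2^i}$. The logarithms of these lengths form a geometric series, so Corollary 4.2 and Theorem 4.3 keep their orders.

We now state the lemmas behind these results. To each learner we attach a potential $\Psi(u)$. For convex losses,
$$\Psi(u)=\log w+\phi(A)-\|u-z\|_A^2,$$
where $\phi=\log\det$ under Assumption 2.1 and $\phi=\frac1d\log\det$ under Assumption 2.2. For coding,
$$\Psi(u)=\log w+\log P_u(J)-\log P_{\rm KT}(J).$$
Here $J$ is the learner's window, $P_u(J)=\prod_{t\in J}u_{c_t}(y_t)$, and $P_{\rm KT}(J)$ is the product of the KT probabilities over the contexts.

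**Lemma 4.5 (Stationary step).** Step 3 does not increase the total weight. It increases each learner's potential $\Psi(u)$ by at least $r_t(u)$, for every $u\in\mathcal U$.

The next lemma replaces the false-alarm bound of the stochastic theory. A comparator that is doing at least as well as the player passes the test on every subwindow.

**Lemma 4.6 (No alarm).** Suppose $H\ge0$ and $R_J(v)\le H$ for all $J$ and $v$. If $R_I(u)\ge0$, then $\Lambda_J(u)\le3H$ for every interval $J\subseteq I$.

So small regret makes restarts cheap, and cheap restarts keep the regret small. The following lemma combines the two implications. The *lineage* of a learner consists of the learner, its successor, the successor of that one, and so on.

**Lemma 4.7 (Self-bounding).** Let $0\le B(I)\le\bar B$, and let $\kappa_0,\kappa_1\ge0$ satisfy $6m\kappa_1\le1$. Suppose the following hold for every $u$.

1. For the lineage born in the first round of $I$, the potential after step 3 of the last round of $I$ exceeds the initial potential by at most $B(I)$.
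2. If a learner with window $J$ is merged, and $\Lambda_{J'}(u)\le\beta$ for all intervals $J'\subseteq J$, then passing to its successor lowers $\Psi(u)$ by at most $\kappa_0+\kappa_1\beta$.
3. Every lineage is merged at most $m$ times.

Then $R_I(u)\le B(I)+2m\kappa_0+6m\kappa_1\bar B$ for all $I$ and $u$.

Condition 3 is the main difficulty for exp-concave losses, and condition 2 is the main difficulty for coding.

**Lemma 4.8 (Bounded ranks).** Under Assumption 2.1, no rank exceeds $10+2\log_bL$.

**Lemma 4.9 (Merging KT learners).** Under Assumption 2.3, condition 2 holds with $\kappa_0=\eta^2Kq/2$ and $\kappa_1=9\eta$.

Theorems 4.1 and 4.4 follow from Lemma 4.7. For Theorem 4.3 a direct argument is sharper: the statistics of consecutive blocks pay for the distance between their restart points. Appendix A contains the proofs.

## 5 Regret Lower Bound

The leading term below is Merhav's [17]. We give a version for individual sequences with a bounded remainder, for comparison with (4).

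**Theorem 5.1.** Fix $N$, $K$, $q$ and a nonempty relatively open set $\Theta\subseteq\mathcal U$ under Assumption 2.3. There is a constant $C$ such that the following holds for all sufficiently large $T$. For every deterministic player, some sequence and some $N$-segment comparator with values in $\Theta$ give regret at least
$$\Big(\frac{Nk}2+N-1\Big)\log T-C .$$

*Proof sketch.* We construct order $T^{Nk/2+N-1}$ piecewise-stationary sources, each identifiable from its output with probability at least $1/2$. The player must divide its probability mass among them. Appendix B gives the full proof. ∎

Hence (4) is minimax optimal up to a term independent of $T$. Randomization does not help in expectation, since the loss is convex.

The theorem also covers the convex settings. Take $N=1$, $q=2$ and $K=d$, and restrict the parameters to the cube of diameter $1/2$ centered at $(\frac12,\dots,\frac12)$. The losses are then $1$-exp-concave with $G=4$, and the regret is at least $\frac d2\log T-C$. For $d=1$ they are also $1$-strongly convex. So the orders $d\log T$ and $\log T$ in Corollary 4.2 and Theorem 4.3 cannot be improved.

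## 6 Conclusion and Future Work

Optimal adaptive regret for exp-concave losses, strongly convex losses and finite-state coding is attainable in time polylogarithmic in $T$ per round. The proof uses the GLR statistic to account for restarts on arbitrary sequences.

We do not know whether $O(\log T)$ learners suffice for exp-concave losses, or whether fewer suffice for strongly convex ones. The pool size in Theorem 4.4 has a large constant and exponent, and we have not evaluated the algorithm empirically. Another open case is that of exp-concave losses with unbounded gradients, such as portfolio selection.

# Appendices

## A Detailed Proofs of the Upper Bounds

### A.1 Proof of Lemma 4.5

*Coding.* Each weight is multiplied by $z_{c_t}(y_t)/x_{t,c_t}(y_t)$. Since $x_t$ is the weighted average of the predictions, the total weight is unchanged. Also, $P_{\rm KT}(J)$ is multiplied by $z_{c_t}(y_t)$ and $P_u(J)$ by $u_{c_t}(y_t)$. So $\Psi(u)$ changes by exactly $r_t(u)$.

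*Convex losses.* For learner $i$, put $e_i=\langle g_t,x_t-z_i\rangle$. Then $|e_i|\le1/16$ and
$$r_t(z_i)\le e_i-e_i^2\le\log(1+e_i).$$
Since $\sum_iw_ie_i=0$, the total weight does not increase.

Now fix a learner, and mark its updated quantities with primes. Let $h(u)=r_t(u)-\|u-z\|_A^2$. This quadratic has Hessian $-2A'$, and $z'$ maximizes it on $\mathcal U$. Hence, for $u\in\mathcal U$,
$$h(u)+\|u-z'\|_{A'}^2\le h(z')\le\max_{\mathbb R^d}h=r_t(z)+\tfrac14\|\nabla r_t(z)\|^2_{(A')^{-1}}.\tag{5}$$

Write $\nabla r_t(z)=-g_t+2M_t(x_t-z)=M_t^{1/2}v$. Since $g_tg_t^\top\preceq M_t\preceq2\,\mathrm{Id}$, we have $\|v\|\le1+2\sqrt2/16\le2$. The last term of (5) is therefore at most $\max_j\mu_j$, where $\mu_1,\dots,\mu_d\in[0,1)$ are the eigenvalues of $(A')^{-1}M_t$.

We have $\log\det A'-\log\det A=-\sum_j\log(1-\mu_j)\ge\sum_j\mu_j$. Under Assumption 2.2 all the $\mu_j$ are equal. So $\max_j\mu_j\le\phi(A')-\phi(A)$ in both settings. Substituting this and $r_t(z)=\log w'-\log w$ into (5) gives $\Psi'(u)\ge\Psi(u)+r_t(u)$. ∎

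Merges preserve the total weight. Hence every weight is at most $T$ for convex losses, and at most $2T$ for coding.

### A.2 Proof of Lemma 4.6

The set $I\setminus J$ consists of at most two intervals. Therefore
$$0\le R_I(u)\le2H+R_J(u)=2H+R_J(\hat u_J)-\Lambda_J(u)\le3H-\Lambda_J(u).\qquad∎$$

### A.3 Proof of Lemma 4.7

Fix the realized sequence, and let $E=\max_{I,u}\{R_I(u)-B(I)\}$. This maximum is finite and is attained at some pair $(I,u)$. We may assume $E>0$, so that $R_I(u)\ge0$.

Lemma 4.6 applies with $H=\bar B+E$. It gives $\Lambda_J(u)\le3(\bar B+E)$ for all intervals $J\subseteq I$.

Follow the lineage born in the first round of $I$ until the last round of $I$. A merge never moves the start earlier, so all its windows lie in $I$. By Lemma 4.5 and conditions 2 and 3, its potential at $u$ rises by at least
$$R_I(u)-m\big(\kappa_0+3\kappa_1(\bar B+E)\big).$$
By condition 1 it rises by at most $B(I)$. Since $3m\kappa_1\le1/2$, we obtain $E\le m\kappa_0+3m\kappa_1\bar B+E/2$. Rearranging proves the lemma. ∎

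### A.4 Proof of Lemma 4.8

The function $a$ is monotone under inclusion. By Minkowski's determinant inequality [1], disjoint intervals $J_1,\dots,J_n\subseteq J$ satisfy
$$a(J)\ge a(J_1)+\dots+a(J_n).\tag{6}$$

Let $r$ be the largest rank that occurs, and assume $r\ge1$. There are at most $L$ classes. After step 5, each pair of a class and a rank has at most $b-1$ learners. So the pool never has more than
$$P=bL(r+1)\tag{7}$$
learners.

Consider a merge that creates a learner of rank $r$, say in class $j$. Ranks are reset whenever the class changes. This learner is therefore the root of a complete $b$-ary tree of merges of depth $r$, all performed in class $j$.

The $b^r$ leaves of this tree have distinct starts. Indeed, a start passes only from a learner to its successor, and after a merge in class $j$ a lineage keeps a positive rank until it leaves class $j$ for good.

Associate with each leaf its window at the time it is merged. Each such interval has $a\ge b^j$. The leaf's start is held by some learner in every round of the interval. So each round belongs to at most $P$ of these intervals. Coloring them greedily in order of left endpoints splits them into at most $P$ families of disjoint intervals. One family $\mathcal F$ has at least $b^r/P$ members.

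Next we bound $|\mathcal F|$ from above. Follow the path to the root from the leaf with the earliest start $s_0$. Let its merges occur in rounds $t_1\le\dots\le t_r$, and let $s_i\le t_i$ be the start after the $i$th merge. Each of the $r$ windows $[s_{i-1},t_i]$ has class $j$, so it has $a<b^{j+1}$. By (6), it contains at most $b-1$ members of $\mathcal F$.

Every member of $\mathcal F$ lies in $[s_0,t_r]$. A member that contains none of $t_1,\dots,t_{r-1}$ lies inside one of these $r$ windows. Thus $|\mathcal F|\le r(b-1)+r-1\le rb$.

Combining the two bounds gives $b^r\le b^2Lr(r+1)$. Since $r(r+1)\le2^{r/2+3}\le b^{r/2+3}$, we conclude that $r\le10+2\log_bL$. ∎

### A.5 Proof of Theorem 4.1 and Corollary 4.2

The pool size follows from (7) and Lemma 4.8. We check the three conditions of Lemma 4.7.

*Condition 1.* Births, updates and restarts preserve the inequality $A\preceq V_J+\mathrm{Id}/T$. So a learner with a nonempty window $J$ has $A\preceq2V_J\preceq4T\,\mathrm{Id}$, and its potential is at most $\log T+d\log(4T)$. At birth the potential is at least $-d\log T-1$. We may take
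$$B(I)=\bar B=\log T+d\log(4T^2)+1 .$$

*Condition 2.* Let a learner with weight $w$ and window $J$ be merged into a successor with window $J'\subseteq J$. The two windows have the same class, so $\det V_J\le b^d\det V_{J'}$. The old potential is therefore at most
$$\log w+d\log(2b)+\log\det V_{J'} .$$
By (2) and (3), the new potential is at least
$$\log w+d\log\rho+\log\det V_{J'}-\rho\Lambda_{J'}(u).$$
We may take $\kappa_0=d\log(2b/\rho)=d\log(12bm)$ and $\kappa_1=\rho=1/(6m)$.

*Condition 3.* The class never decreases along a lineage. Within a class, each merge raises the rank by one. By Lemma 4.8 there are at most $L\bar r=m$ merges.

Lemma 4.7 and (1) now give $\gamma\mathcal R(I)\le2\bar B+1+2dm\log(12bm)$. For $T\ge3$ we have $2\bar B+1\le12d\log T$, which proves the theorem.

For the corollary, $b=\lceil(\log T)^\varepsilon\rceil$ gives $L=O(\log T/\log\log T)$, $\bar r=O(1)$ and $\log(12bm)=O(\log\log T)$. Substituting these proves both claims. ∎

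### A.6 Proof of Theorem 4.3

In each round, at most one block of each length is active, and no assigned block is longer than $T$. A block receives at most one learner from the preceding block of the same length. It receives at most one more, either from the preceding block of half its length or by birth. So the pool has at most $2\log_2T+2$ learners.

Fix $I$ and $u$. The lineage born in the first round of $I$ visits consecutive blocks $J_1,\dots,J_n$, where $J_n$ contains the last round of $I$. We have $|J_{i+1}|\in\{|J_i|,2|J_i|\}$. If $|J_{i+1}|=|J_i|$, then $J_{i+1}$ ends at a multiple of $2|J_i|$, and the next length doubles. Hence $n\le2\log_2T+2$.

For $i<n$, put $v_i=\hat u_{J_i}$ and $\Lambda_i=\Lambda_{J_i}(u)$. Put $v_n=u$ and $\Lambda_n=0$. By Definition 2.7 and (2), every $i\le n$ satisfies
$$R_{J_i\cap I}(v_i)=R_{J_i\cap I}(u)+\Lambda_i,\qquad|J_i|\,\|v_i-u\|^2\le\Lambda_i .$$

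Let $w_i$, $z_i$ and $a_i\mathrm{Id}$ be the state of the lineage on entering $J_i$. Let $w_{n+1}$ be its weight at the end of $I$. Then $w_1=a_1=1$, while $z_i=v_{i-1}$ and $a_i=|J_{i-1}|/4$ for $i\ge2$. During $J_i$, the matrix grows by a factor of at most $1+|J_i|/a_i\le9$.

Apply Lemma 4.5 at the point $v_i$ throughout $J_i\cap I$. A merge only increases the weight, so
$$\log w_{i+1}\ge\log w_i-\log9-a_i\|v_i-z_i\|^2+R_{J_i\cap I}(u)+\Lambda_i.\tag{8}$$
For $i=1$ the squared-distance term is at most $1$. For $i\ge2$,
$$a_i\|v_i-z_i\|^2\le\frac{|J_{i-1}|}2\big(\|v_i-u\|^2+\|v_{i-1}-u\|^2\big)\le\frac{\Lambda_i+\Lambda_{i-1}}2 .$$
When (8) is summed over $i$, the terms $\Lambda_i$ cover these costs. Since $w_{n+1}\le T$,
$$R_I(u)\le\log T+(2\log_2T+2)\log9+1\le13\log T .$$
Dividing by $\gamma=\lambda/(32G^2)$ finishes the proof. ∎

### A.7 Proof of Lemma 4.9

The younger of the two learners keeps its window and gains weight, so its potential does not fall. Let the older learner have window $J$, let the successor have window $J'$, and put $J''=J\setminus J'$. We may assume $\beta<\infty$, so that $P_u(J)>0$. The potential falls by at most
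$$\log P_u(J'')-\log\frac{P_{\rm KT}(J)}{P_{\rm KT}(J')}.\tag{9}$$

Both (9) and the statistics $\Lambda$ are sums over contexts. Fix a context $c$ and write $\theta=u_c$. Let $n_y$ and $\Delta_y$ be its counts in $J'$ and $J''$, with totals $n$ and $\Delta$. Its contributions to $\Lambda_{J'}(u)$ and $\Lambda_{J''}(u)$ are
$$\Lambda'=\sum_yn_y\log\frac{n_y}{n\theta_y},\qquad\Lambda''=\sum_y\Delta_y\log\frac{\Delta_y}{\Delta\theta_y},$$
where zero counts contribute $0$. If $\Delta=0$, the context contributes nothing to (9), so assume $\Delta>0$.

*Step 1: the discarded counts are small.* The two windows have the same class, so $\log(1+\Delta_y/(1+n_y))<\eta^2/4$ for every $y$. Hence $\Delta_y<\frac{\eta^2}2(1+n_y)$. If $n_y=0$, this forces $\Delta_y=0$. In all cases,
$$\Delta_y\le\eta^2n_y,\qquad\Delta\le\eta^2n.\tag{10}$$

*Step 2: removing the mixture.* The context's factor in $P_{\rm KT}(J)/P_{\rm KT}(J')$ is $\mathbb E\prod_y\vartheta_y^{\Delta_y}$, where $\vartheta$ is Dirichlet with parameters $n_y+\frac12$. The digamma function satisfies $\psi(x)\le\log x\le\psi(x+\frac12)$. So for $n_y>0$,
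$$\mathbb E\log\vartheta_y=\psi(n_y+\tfrac12)-\psi(n+\tfrac q2)\ge\log\frac{n_y}{n+q/2}.$$
Let $Y=\{y:n_y>0\}$, and put $\ell_y=\log(n\theta_y/n_y)$ for $y\in Y$. By Jensen's inequality and (10), the context contributes at most
$$\sum_{y\in Y}\Delta_y\ell_y+\frac{\eta^2q}2\tag{11}$$
to (9).

*Step 3: large values of $\ell_y$.* Let $\omega(\ell)=e^\ell-1-\ell\ge0$. Since $n_ye^{\ell_y}=n\theta_y$,
$$\sum_{y\in Y}n_y(e^{\ell_y}-1)\le0,\qquad\text{and hence}\qquad\sum_{y\in Y}n_y\omega(\ell_y)\le\Lambda'.\tag{12}$$
Put $S=\{y\in Y:\ell_y\le\eta\}$. For $y\in Y\setminus S$, we have $\omega(\ell_y)\ge\ell_y^2/2$. With (10), this gives
$$\Delta_y\ell_y\le\eta\,n_y\ell_y^2\le2\eta\,n_y\omega(\ell_y).\tag{13}$$

*Step 4: the remaining values.* Let $F(y)=\ell_y$ on $S$ and $F(y)=0$ elsewhere. Put $\Omega=\sum_{y\in S}n_y\omega(\ell_y)$. For $\ell\le1$,
$$e^\ell\ell^2\le6\,\omega(\ell),\qquad\ell e^\ell-e^\ell+1\le2\,\omega(\ell).$$
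The first inequality follows from $\omega(\ell)\ge e^{\min(\ell,0)}\ell^2/2$. For the second, integrate from $0$ to $\ell$, using $0<xe^x/(e^x-1)<2$ for $x\le1$.

The first inequality in (12) remains true when restricted to $S$, because the omitted terms are positive. Therefore
$$n\,\mathbb E_\theta F=\sum_{y\in S}n_y\ell_ye^{\ell_y}\le2\Omega,\qquad n\,\mathbb E_\theta F^2\le6\Omega .$$

For any distribution $p$ and function $h$, we have $\mathbb E_ph\le\mathrm{KL}(p\|\theta)+\log\mathbb E_\theta e^h$. Apply this with $p_y=\Delta_y/\Delta$ and $h=F/\eta\le1$. Using $e^x\le1+x+x^2$ for $x\le1$, and then (10), we get
$$\sum_{y\in S}\Delta_y\ell_y\le\eta\Lambda''+\Delta\,\mathbb E_\theta F+\frac\Delta\eta\,\mathbb E_\theta F^2\le\eta\Lambda''+8\eta\,\Omega.\tag{14}$$

By (12), (13) and (14), the quantity (11) is at most $\eta\Lambda''+8\eta\Lambda'+\eta^2q/2$. Summing over the contexts bounds (9) by $9\eta\beta+\eta^2Kq/2$. ∎

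### A.8 Proof of Theorem 4.4

A learner of rank $r$ descends from $2^r$ births. So ranks are at most $m=\log_2T$, and condition 3 of Lemma 4.7 holds.

There are at most $1+4Kq\eta^{-2}\log(1+T)$ classes. After step 5, each pair of a class and a rank has at most one learner. This gives the stated pool size.

By Lemma 2.6, a learner whose window lies in $I$ has potential at most $\log(2T)+\frac k2\log|I|+K\log q$. The initial potential is $\log T$ for the first learner and $0$ for the others. So condition 1 holds with
$$B(I)=\frac k2\log|I|+\mathbb I\{1\notin I\}\log T+K\log q+\log2\le\bar B .$$

Lemma 4.9 gives condition 2, with $6m\kappa_1=0.9\,\xi\le1$. Since $Kq\le2k\le4\bar B$,
$$2m\kappa_0+6m\kappa_1\bar B=\frac{\xi^2Kq}{3600\,m}+0.9\,\xi\bar B\le\xi\bar B .$$
Lemma 4.7 now proves the interval bound. Summing it over a partition, with $\xi=1/\bar B$, gives (4). ∎

## B Proof of Theorem 5.1

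Let the contexts cycle through $[K]$. Use the first $q-1$ probabilities of each context as coordinates. Since $\Theta$ is open, it contains two $k$-dimensional cubes $U_+$ and $U_-$ with the following property. For some $\zeta>0$ and numbers $\tau_c$, every context $c$ has $u_c(1)\ge\tau_c+\zeta$ on $U_+$ and $u_c(1)\le\tau_c-\zeta$ on $U_-$.

Let $n=\lfloor T/N\rfloor$, and let $h$ be a large integer that does not depend on $T$. Define a family $\Sigma$ of sources with independent letters as follows.

- For $i<N$, segment $i$ ends at any round $\nu_i\in[in,in+n/2]$ such that $h$ divides $\nu_i-in$. Segment $N$ ends at $T$.
- The parameter of segment $i$ is any point of a grid of spacing $h/\sqrt T$. The grid lies in $U_+$ for odd $i$, and in $U_-$ for even $i$.

For large $T$, we have $|\Sigma|\ge c\,T^{Nk/2+N-1}$, where $c>0$ does not depend on $T$. We now show that the source can be identified from its output.

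*Parameters.* The rounds in $((i-\frac12)n,in]$ belong to segment $i$ for every source. For large $T$, each context occurs at least $T/(3NK)$ times among them. Round the empirical frequencies to the grid. By Hoeffding's inequality, each of the $Nk$ coordinates is wrong with probability at most $2e^{-h^2/(6NK)}$.

*Change-points.* Estimate $\nu_i$ by a candidate $\nu$ that maximizes
$$(-1)^{i+1}\sum_{in<t\le\nu}\big(\mathbb I\{y_t=1\}-\tau_{c_t}\big).$$
The signed increments have mean at least $\zeta$ up to round $\nu_i$, and at most $-\zeta$ after it. By Hoeffding's inequality, the estimate is wrong with probability at most $2\sum_{j\ge1}e^{-2\zeta^2hj}$.

Choose $h$ so that all these error probabilities sum to at most $1/2$. We obtain disjoint sets of sequences $E_\sigma$, for $\sigma\in\Sigma$, with $P_\sigma(E_\sigma)\ge1/2$.

The player's predictions define a probability distribution $Q$ on sequences. Let $R$ be its largest regret against a member of $\Sigma$, over all sequences. Then $Q\ge e^{-R}P_\sigma$ pointwise for every $\sigma$. Hence
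$$1\ge\sum_{\sigma\in\Sigma}Q(E_\sigma)\ge\frac{e^{-R}|\Sigma|}2 .$$
This gives $R\ge(Nk/2+N-1)\log T-\log(2/c)$. ∎
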